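# THE PRICE OF ESTIMATING A VARIABLE SMOOTHING PARAMETER IN SPLINE SMOOTHING

Claude

*Autonomous unpublished manuscript*

Running title: PRICE OF VARIABLE SMOOTHING

**Abstract**

We ask how closely the data can imitate an oracle who knows the response function and chooses the best *variable* smoothing parameter for an L-spline of order $m$. The errors are Gaussian with known variance, and the design has a positive Lipschitz limiting density. The shape of the smoothing parameter is bounded away from zero and lies in a Hölder ball of exponent $\alpha$, while its level varies over a range determined by the design. Let $D$ bound the oracle's total risk at the design points. For large $D$ in a corresponding range, we show that the minimax excess risk has exact order $D^{\psi}$, where $\psi=(4m+1)/(2m+2\alpha+1)$ for $\alpha\le m$ and $\psi=\max\{1-2(\alpha-m),\,1/(2\alpha+1)\}$ for $\alpha\ge m$. Thus the oracle can be matched to first order, uniformly in the response function, if and only if $\alpha>m$. In that case Mallows' criterion and generalized cross-validation are asymptotically optimal over the whole infinite-dimensional class. For $\alpha\le m$, Mallows' criterion attains the best possible order. For cubic splines the exponent changes its form at $\alpha=2$ and at $\alpha=1+\sqrt2$.

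*Key words and phrases.* Equivalent kernel, generalized cross-validation, L-smoothing spline, minimax regret, oracle inequality, variable smoothing parameter.

## 1. Introduction.

Suppose that we observe

$$y_i=g(t_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

at distinct points of $(0,1)$, with independent $N(0,\sigma^2)$ errors. Given a linear differential operator $L$ of order $m$ and a positive function $k(t)$, the L-smoothing spline with variable smoothing parameter is

$$\hat g_k=\arg\min_{f\in W_2^m}\Big\{\frac1n\sum_{i=1}^n(y_i-f(t_i))^2+\int_0^1k(t)\,(Lf(t))^2dt\Big\}.\tag{1.1}$$

The cubic case is $Lf=f''$. Abramovich and Grinshtein (1999) studied (1.1) for $k=k_0/h^{2m}$, where the level $h$ is large and the shape $k_0$ is a known smooth function bounded away from zero. They used the WKB-method to find the equivalent kernel, which describes what a given $k$ does to the data. In applications, however, $k$ has to be estimated, as in Abramovich and Steinberg (1996). It is therefore natural to ask how much of the benefit of the best $k$ survives its estimation.

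For *constant* $k$ essentially all of it does. Li (1986) proved the asymptotic optimality of the $C_L$ criterion of Mallows (1973) and of the generalized cross-validation (GCV) of Craven and Wahba (1979). Kneip (1994) gave finite-sample bounds. Bellec and Yang (2020) showed that a convex combination of the fits comes within $O(\sigma^2)$ of the best total risk. All these arguments use the fact that the smoothing matrices commute and are ordered.

For *variable* $k$ both properties are lost, and much less is known. Pintore, Speckman and Holmes (2006) chose a step function $k$ by GCV. Liu and Guo (2010) proved the consistency of a likelihood-based choice. Kim and Huo (2014) gave conditions for the asymptotic optimality of GCV for the vector of step heights. Wang, Du and Shen (2013) derived the asymptotic risk for smooth $k$ and $g$, defined the optimal shape as its minimizer, and proposed a plug-in approximation. To our knowledge, it has not been determined whether the optimal risk over an infinite-dimensional class of shapes can be attained, or at what cost.

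In this paper we answer both questions for shapes that are bounded away from zero and lie in a Hölder ball of exponent $\alpha$. The precise assumptions are given in Section 2.1. We measure risk by the expected sum of squared errors at the design points, in units of the known $\sigma^2$. Consider the response functions whose oracle risk is at most $D$, where $D$ is large but does not exceed a limit set by the design. We prove that the smallest worst-case excess risk, over all estimators, is of order $D^{\psi}$, where

$$\psi=\begin{cases}\dfrac{4m+1}{2m+2\alpha+1},&0<\alpha\le m,\\[2mm] 1-2(\alpha-m),&m\le\alpha\le\alpha_m,\\[1mm] \dfrac1{2\alpha+1},&\alpha\ge\alpha_m,\end{cases}\qquad\quad \alpha_m=\frac{m+\sqrt{m^2+2m}}2.\tag{1.2}$$

The excess is negligible relative to $D$ exactly when $\alpha>m$, and we show that Li's theorem then extends to the whole class. When $\alpha<m$, every estimator loses a power of $D$. For example, take cubic splines, an equidistant design and Lipschitz shapes. There is a set of response functions on which the oracle has mean squared error $O(n^{-8/9})$, although the maximal mean squared error of every estimator is at least $cn^{-6/7}$.

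Section 2 explains the three exponents informally, derives an exact perturbation formula for the equivalent kernel, and states the main theorem. Section 3 treats $C_L$ and GCV. Section 4 constructs an estimator that attains (1.2) for $\alpha>m$, and Section 5 proves the lower bounds. The lemmas are proved in the Appendix.

## 2. The price of estimating the smoothing parameter.

### 2.1. Definitions and assumptions.

We rescale so that $\sigma=1$ and identify $g$ with its vector of values at the design points. The Euclidean norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|$ is the norm of $L_2[0,1]$.

The norm $\|w\|_{C^\alpha}$ is the sum of the sup-norms of $w^{(j)}$, $0\le j<\alpha$, and of the Hölder constant of the last of these derivatives, with exponent $\alpha-j\in(0,1]$. In particular, $C^m$ here consists of the functions with a Lipschitz derivative of order $m-1$.

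The following assumptions hold throughout.

(i) $Lf=f^{(m)}+\sum_{j<m}a_jf^{(j)}$, where $m\ge1$ and $a_j\in C^\infty[0,1]$.

(ii) The empirical distribution function $F_n$ of the design satisfies $d_n=\sup|F_n-F|\to0$, where $F$ has a strictly positive Lipschitz density $p$ on $[0,1]$.

(iii) For fixed $\alpha>0$ and $B>1$, the admissible smoothing parameters are

$$\mathcal K=\{k_0/h^{2m}:\ 1\le h\le h_n,\ \ k_0\ge1/B,\ \ \|k_0\|_{C^\alpha}\le B\},\qquad h_n=d_n^{-2/3}.$$

The level $h$ is proportional to the number of degrees of freedom (see Lemma 1). Its upper limit $h_n$ is of order $n^{2/3}$ for quantile designs. It is of order $n^{1/3}$ for random designs, which we treat conditionally.

Positive constants $c,C,C_1,\dots$ depend only on $L,p,\alpha,B$, and $n$ is always so large that $d_n$ is below such a constant. We put $\beta=\alpha-m$. For $H=1,2,4,\dots$, we write $\mathcal K_H$ for the part of $\mathcal K$ with $H\le h<2H$.

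Let $S_k$ be the smoothing matrix of (1.1), and let $Q_k=I-S_k$. The risk of an estimator $\tilde g$, the risk of a spline and the oracle risk are

$$\mathcal R(\tilde g,g)=E|\tilde g-g|^2,\qquad \mathcal R(k,g)=|Q_kg|^2+\operatorname{tr}S_k^2,\qquad \mathcal R^*(g)=\min_{k\in\mathcal K}\mathcal R(k,g).$$

The minimum exists because $\mathcal K$ is compact in the sup-norm. Splines reproduce the null space of $L$, so $\mathcal R^*\ge m$.

### 2.2. Where the three exponents come from.

This subsection is heuristic and is not used in the proofs. For smooth $g$ and $Lf=f^{(m)}$, the bias of the spline is approximately $\pm(kg^{(m)})^{(m)}/p$ (Wang, Du and Shen 2013). It involves $m$ derivatives of $k$, whereas the variance involves none. Taking $D$ of order $h$, the oracle can use its knowledge of $g$ in three ways.

First, if $\alpha<m$, the roughness of $k$ can cancel that of $g^{(m)}$. A function with $m+\alpha$ derivatives is then estimated as though it had $2m$. This gives the first line of (1.2).

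Second, let $g$ contain a smooth component whose bias has norm $a$. Ripples in $k_0$ of wavelength $1/h$ and height $h^{-\alpha}$ hardly affect the variance, but they change this bias by about $ah^{-\beta}$. If they are aimed against the rest of the bias, they gain $ah^{1/2-\beta}$, while the component itself costs $a^2$. The largest net gain is of order $h^{1-2\beta}$.

Third, the oracle can tune the local bandwidth on $N$ subintervals to the chance fluctuations of $g$, gaining a constant amount on each. This needs relative changes of size $(N/h)^{1/2}$, which the Hölder condition permits for $N$ up to order $h^{1/(2\alpha+1)}$.

### 2.3. Exact perturbation of the equivalent kernel.

For $\phi\in W_2^m$ write $\iota\phi=(\phi(t_i))_{i\le n}$, and define

$$(f,\phi)_k=\langle\iota f,\iota\phi\rangle+n\int k\,Lf\,L\phi,\qquad \|\phi\|_k^2=(\phi,\phi)_k.$$

When $k$ is the constant $H^{-2m}$, we use the subscript $H$ in place of $k$.

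**Lemma 1** *Let $1\le H\le c/d_n$, and let $kH^{2m}$ lie between two positive constants. Then*

$$\|\phi\|_k^2\asymp n\big(\|\phi\|^2+H^{-2m}\|L\phi\|^2\big)\asymp n\sum_{j\le m}H^{-2j}\|\phi^{(j)}\|^2,\qquad \operatorname{tr}S_k\asymp\operatorname{tr}S_k^2\asymp H.$$

In particular, $h\le C\mathcal R(k,g)$ for every $k\in\mathcal K$.

Let $G_kx$ be the spline fitted to a data vector $x$. In terms of the equivalent kernel $W_n$, it is $n^{-1}\sum_iW_n(\cdot,t_i)x_i$. It is characterized by $(G_kx,\phi)_k=\langle x,\iota\phi\rangle$ for all $\phi$, and $S_k=\iota G_k$. Consequently

$$n\int k\,LG_kx\,L\phi=\langle Q_kx,\iota\phi\rangle,\tag{2.1}$$

$$Q_k\iota f=\iota(f-G_k\iota f),\qquad (f-G_k\iota f,\phi)_k=n\int k\,Lf\,L\phi.\tag{2.2}$$

We shall often use the dual norm

$$|x|_k=\sup_\phi\frac{\langle x,\iota\phi\rangle}{\|\phi\|_k}=\|G_kx\|_k=\langle x,S_kx\rangle^{1/2}.$$

Since $0\le S_k\le I$,

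$$|S_kx|\le|x|_k\le|x|,\qquad|Q_kx|_k\le|x|_k,\qquad|Q_kx|^2\le|x|^2-|x|_k^2.\tag{2.3}$$

A function $v$ acts on vectors as the diagonal matrix with entries $v(t_i)$. By Lemma 1 and duality,

$$|vx|_H\le C[v]_H|x|_H,\qquad\text{where }[v]_H=\sum_{j\le m}H^{-j}\|v^{(j)}\|_\infty.\tag{2.4}$$

Let $\Gamma(t,s)$ be the Cauchy function of $L$, so that $\phi(t)-\int_0^t\Gamma(t,s)L\phi(s)ds$ belongs to $\ker L$. It is smooth on $[0,1]^2$ and satisfies $L_t\Gamma=L_s^*\Gamma=0$, where $L^*$ is the formal adjoint.

Let $\mathcal E$ be the orthogonal complement of $\iota(\ker L)$. For $x\in\mathcal E$ put $U_x(s)=\sum_{t_i>s}x_i\Gamma(t_i,s)$. The matrix $Q_k$ maps into $\mathcal E$, and

$$\langle x,\iota\phi\rangle=\int U_xL\phi,\qquad\|U_x\|_\infty\le C\sqrt n\,|x|,\qquad nk\,LG_kg=U_{Q_kg}.\tag{2.5}$$

The last identity follows from the first one and (2.1).

For $w\in C^m$ define

$$T_w\phi=w\phi+\Psi_w\phi,\qquad\Psi_w\phi(t)=\int_0^tL_s^*\{w(s)\Gamma(t,s)\}\,\phi(s)\,ds.$$

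The next lemma is our basic tool. We write $S,Q,G$ for $S_k,Q_k,G_k$, use primes for $k'$, and denote the trace norm by $\|\cdot\|_{\rm tr}$.

**Lemma 2** (a) *For $w\in C^m$ and $H$ as in Lemma 1, we have $LT_w\phi=wL\phi$ and*

$$\|\Psi_w\phi\|\le C\|w\|_{C^m}\|\phi\|,\qquad \sqrt n\,\|L\Psi_w\phi\|\le C\|w\|_{C^m}H^{m-1}\|\phi\|_H,\qquad\|T_w\phi\|_H\le C\|w\|_{C^m}\|\phi\|_H.$$

(b) *If $k'=k(1+w)$, then*

$$\langle x,(S-S')x'\rangle=n\int kw\,LGx\,LG'x'.\tag{2.6}$$

*If moreover $w\in C^m$, then*

$$S-S'=Q\,\iota T_wG',\qquad SQ'=Q\,\iota T_{1+w}G'.\tag{2.7}$$

(c) *If in addition $k,k'\in\mathcal K_H$, then $\|S-S'\|_{\rm tr}\le CH\|w\|_\infty$ and, for $w\in C^m$, $\|Q\iota\Psi_wG'\|_{\rm tr}\le C\|w\|_{C^m}$.*

The factor $Q$ in (2.7) shows that a change of $k$ with $m$ derivatives moves the fit by an amount proportional to the residual. Here is a first consequence.

**Proposition 1** *Let $\alpha\ge m$, and let $k\in\mathcal K$ have level $h$. If $C_1h\le N\le c/d_n$, then $|Q_Ng|\le|Q_kg|$ for every $g$.*

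*Proof.* Put $r=Q_kg$, so that $Q_Ng=Q_Nr+Q_NS_kg$. Apply the second identity of (2.7) with $1+w=(h/N)^{2m}/k_0$. For $C_1$ large, Lemma 2(a) gives

$$|\langle Q_NS_kg,x\rangle|\le\tfrac13|r|_N|x|_N\quad\text{for all }x.$$

Hence, by (2.3), $|Q_Ng|^2\le|r|^2-(1-\frac23-\frac19)|r|_N^2\le|r|^2$. □

### 2.4. The main theorem and discussion.

**Theorem 1** *Assume* (i)–(iii), *let $n$ be sufficiently large, and define $\psi$ by* (1.2).

(a) *There is an estimator $\tilde g$ such that*

$$\mathcal R(\tilde g,g)\le\mathcal R^*(g)+C\,\mathcal R^*(g)^{\psi}\quad\text{for all }g\in\mathbb R^n.$$

(b) *Let $D\ge C$ and $\max(D,D^\psi)\le h_n$. For every estimator $\tilde g$ there is a $g$ such that*

$$\mathcal R^*(g)\le D,\qquad\mathcal R(\tilde g,g)\ge\mathcal R^*(g)+cD^\psi.$$

Part (a) is proved in Section 3 for $\alpha\le m$ and in Section 4 for $\alpha>m$. Part (b) is proved in Section 5. Since $h_n\to\infty$, comparing $\psi$ with 1 gives the following corollary.

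**Corollary 1** *Under* (i)–(iii), *there exist estimators satisfying $\mathcal R(\tilde g,g)\le(1+\eta)\mathcal R^*(g)+C_\eta$ for all $\eta>0$, all $g$ and all large $n$ if and only if $\alpha>m$. There exist estimators satisfying $\mathcal R(\tilde g,g)\le C\mathcal R^*(g)$ for all $g$ and all large $n$ if and only if $\alpha\ge m$.*

**Remark 1.** Abramovich and Grinshtein (1999) assumed three derivatives of $k_0$ in the cubic case. This lies on the favourable side of both thresholds, and the price is $D^{1/7}$. With two derivatives the price is already of order $D$, however close $B$ is to 1.

**Remark 2.** By Proposition 1, for $\alpha\ge m$ some constant smoothing parameter has risk at most $C\mathcal R^*(g)$. So, on the scale of classes (iii), the oracle can be matched only when it improves on ordinary spline smoothing by at most a constant factor. Shapes whose ratio $\max k/\min k$ grows with $n$ are outside (iii), and we make no claim about them.

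**Remark 3.** The exponent does not depend on $p$ or on the lower-order coefficients of $L$. The latter fact parallels the conclusion of Abramovich and Grinshtein (1999, Section 4) about the equivalent kernel.

## 3. Mallows' criterion and generalized cross-validation.

Define the loss and the two criteria by

$$\ell(k)=|S_ky-g|^2,\qquad C_L(k)=|Q_ky|^2+2\operatorname{tr}S_k,\qquad{\rm GCV}(k)=\frac{|Q_ky|^2}{(1-\operatorname{tr}S_k/n)^2}.$$

**Theorem 2** *Assume* (i)–(iii), *let $n$ be sufficiently large, and let $\hat k$ minimize $C_L$ over $\mathcal K$.*

(a) *If $\alpha>m$, then $E\ell(\hat k)\le\mathcal R^*(g)+C\mathcal R^*(g)^{1-\gamma}$ for all $g$, where $\gamma=\beta/(2\beta+1)$. Moreover, along any sequence $g=g_n$ with $\mathcal R^*(g_n)\to\infty$,*

$$\ell(\hat k)\big/\min_{k\in\mathcal K}\ell(k)\to1\quad\text{in probability.}$$

*This convergence also holds for a minimizer of* GCV.

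(b) *If $\alpha\le m$, then $E\ell(\hat k)\le C\mathcal R^*(g)^\psi$ for all $g$.*

For $\alpha\le m$ put $\gamma=\alpha/(2\alpha+1)$. We abbreviate $\mathcal R(k,g)$ to $\mathcal R(k)$ and use two lemmas.

**Lemma 3** *For each $g$ there is a random variable $Y\ge1$ with $P(Y>t)\le Ce^{-ct}$ such that, for all $k\in\mathcal K$,*

$$|\varepsilon|_k^2\le Yh,\qquad|\langle\varepsilon,S_k^j\varepsilon\rangle-\operatorname{tr}S_k^j|\le Yh^{1-\gamma}\quad(j=1,2).$$

*If $\alpha>m$, then also $|\langle\varepsilon,Q_kg\rangle|+|\langle S_k\varepsilon,Q_kg\rangle|\le Y\mathcal R(k)^{1-\gamma}$.*

**Lemma 4** *Let $\alpha\le m$. For every integer $N\ge1$ there is a subspace $\mathcal V_N\subset\mathbb R^n$ of dimension at most $CN$ such that, for all $k\in\mathcal K$ and all $x$,*

$$\operatorname{dist}(S_kx,\mathcal V_N)\le C\big\{\sqrt n\,\|LG_kx\|\,N^{-m-\alpha}+(h/N)^{2m}|Q_kx|\big\}.$$

*Proof of Theorem 2.* Put $q_j=\langle\varepsilon,S_k^j\varepsilon\rangle-\operatorname{tr}S_k^j$. Expanding the squares gives

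$$\ell(k)=\mathcal R(k)-2\langle S_k\varepsilon,Q_kg\rangle+q_2,\qquad C_L(k)=|\varepsilon|^2+\mathcal R(k)+2\langle\varepsilon,Q_k^2g\rangle+q_2-2q_1.\tag{3.1}$$

(a) By Lemma 3, uniformly over $\mathcal K$,

$$|\ell(k)-\mathcal R(k)|+\big|C_L(k)-|\varepsilon|^2-\mathcal R(k)\big|\le CY\mathcal R(k)^{1-\gamma}.\tag{3.2}$$

Comparing $\hat k$ with the oracle gives $\mathcal R(\hat k)\le\mathcal R^*+CY\mathcal R(\hat k)^{1-\gamma}$, and hence $\mathcal R(\hat k)\le CY^{1/\gamma}\mathcal R^*$. Substituting this back, we obtain

$$\ell(\hat k)\le\mathcal R^*+CY^{1/\gamma}(\mathcal R^*)^{1-\gamma}.$$

This proves the risk bound. If $\mathcal R^*\to\infty$, the right side of (3.2) is $o_P(1)\mathcal R(k)$ uniformly in $k$, which proves the convergence.

For GCV, we have $\operatorname{tr}S_k/n\le Ch_n/n\to0$, because $d_n\ge1/(2n)$. Also $|\varepsilon|^2/n\to1$ in probability, and $\big||Q_ky|^2-|\varepsilon|^2\big|\le CY\mathcal R(k)$. Expanding the denominator therefore gives ${\rm GCV}(k)=C_L(k)+o_P(1)\mathcal R(k)$ uniformly in $k$, and the same conclusion follows.

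(b) Let $k_*$ be an oracle choice, of level $h_*$. Put

$$D=\mathcal R^*(g),\qquad N=\lceil D^\psi\rceil,\qquad f=G_{k_*}g,\qquad r=Q_{k_*}g.$$

Then $g=\iota f+r$, $|r|^2\le D\le N$ and $h_*\le CD$. By (2.5),

$$\sqrt n\,\|Lf\|\le Ch_*^{2m}|r|\le CN^{m+\alpha+1/2}.\tag{3.3}$$

We claim that every $k\in\mathcal K$ satisfies

$$|Q_k\iota f|\le\|f-G_k\iota f\|_k\le C\sqrt N\,(N/h)^{m+\alpha}.\tag{3.4}$$

By (2.2) and (2.5), $(f-G_k\iota f,\phi)_k=(h_*/h)^{2m}\int\omega U_rL\phi$, where $\omega$ is the ratio of the two shapes and $\|\omega\|_{C^\alpha}\le C$. Smoothing at scale $1/h$ gives $\omega=\omega_1+\omega_2$ with $\|\omega_1\|_{C^m}\le Ch^{m-\alpha}$ and $\|\omega_2\|_\infty\le Ch^{-\alpha}$. Therefore

$$\int\omega U_rL\phi=\langle r,\iota T_{\omega_1}\phi\rangle+\int\omega_2U_rL\phi\le Ch^{m-\alpha}|r|\,\|\phi\|_k,$$

and (3.4) follows from (3.3).

Next we bound

$$\Delta(k)=\langle\varepsilon,Q_k^2g-r\rangle=\langle\varepsilon,Q_k\iota f\rangle-\langle S_k\varepsilon,\,r+Q_kg\rangle.$$

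If $h\ge N$, then (3.4) gives $|Q_kg|\le C\sqrt N$. By (2.2), (3.4) and Lemma 3, both terms of $\Delta(k)$ are then at most $C\sqrt{YhN}$ in absolute value.

Let $h<N$. The second term is at most $C\sqrt{YN}(\sqrt N+\sqrt{\mathcal R(k)})$ in absolute value. For the first term write

$$e=Q_k\iota f=S_{k_*}g-S_k\iota f,$$

and let $\Pi_l$ be the orthogonal projection on $\mathcal V_{2^lN}$. The minimizing property of the spline gives $\|LG_k\iota f\|\le C\|Lf\|$. Applying Lemma 4 to both parts of $e$, with (3.3) and (3.4), we get

$$|e-\Pi_le|\le C\sqrt N\,2^{-l(m+\alpha)},\qquad l\ge0.$$

By the chi-squared tail bound we can enlarge $Y$, keeping its exponential tail, so that for every $l$ the projection of $\varepsilon$ on $\mathcal V_{2^lN}+\mathcal V_{2^{l+1}N}$ has squared norm at most $Y2^lN$. Since $e=\Pi_0e+\sum_l(\Pi_{l+1}-\Pi_l)e$ and $m+\alpha>1/2$,

$$|\langle\varepsilon,e\rangle|\le C\sqrt{YN}\,(|e|+\sqrt N),\qquad |e|\le\sqrt{\mathcal R(k)}+\sqrt N.$$

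In both cases $|\Delta(k)|\le C\sqrt{YN}(\sqrt N+\sqrt{\mathcal R(k)})$. By (3.1), Lemma 3 and Young's inequality,

$$\big|C_L(k)-|\varepsilon|^2-2\langle\varepsilon,r\rangle-\mathcal R(k)\big|\le\tfrac12\mathcal R(k)+CY^{1/\gamma}N$$

for all $k\in\mathcal K$. Hence $\mathcal R(\hat k)\le CY^{1/\gamma}N$. Finally, $\ell(k)\le2|Q_kg|^2+2|\varepsilon|_k^2\le CY\mathcal R(k)$, and taking expectations completes the proof. □

## 4. Attaining the price for $\alpha>m$.

We now prove Theorem 1(a) for $\alpha>m$. The plan is to find about $\exp(CH^\psi)$ linear estimators that together perform as well as all the splines of $\mathcal K_H$, up to $CH^\psi$, and then to aggregate them. The resulting estimator depends on $\alpha$ and $B$ and is not meant for computation.

A net of splines alone would leave a first-order approximation error. We remove this error by unbiased random rounding, in the spirit of Maurey's argument (Pisier 1981). The effect of the derivatives of $k$ is absorbed by smoothing the residuals once more, a weak form of the twicing of Tukey (1977).

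The first lemma is a version of known results on $Q$-aggregation (Dai, Rigollet, Xia and Zhang 2014, Bellec 2018).

**Lemma 5** *Let $A_i$ be finitely many matrices of operator norm at most $C$, and let $\sum_ie^{-x_i}\le1$. There are a constant $K$ and an estimator $\tilde g$ such that $\mathcal R(\tilde g,g)\le\min_i\{\mathcal R(A_iy,g)+Kx_i\}$ for all $g$.*

**Lemma 6** *Let $\alpha>m$ and $\delta=H^{-\alpha/(2\alpha+1)}$. There is a finite set $\mathcal W_H$ of functions $v$ with $[v]_H\le C\delta$ and $\log\#\mathcal W_H\le CH^{1/(2\alpha+1)}$ that has the following property. Whenever $\|w\|_\infty\le C_2\delta$ and $\|w\|_{C^\alpha}\le C_2$, some random element $v$ of $\mathcal W_H$ satisfies $[w-Ev]_H\le CH^{-\alpha}$.*

### 4.1. The linear estimators.

Let $\Lambda\ge1$ be a constant to be chosen. Until it is chosen, the constants $C$ do not depend on it. Put

$$\tau=\Lambda^2H^{\psi-1},\qquad J=\tau^{1/(2m)}H,\qquad\nu=\min(\beta,1/2).$$

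The definition of $\psi$ gives

$$\max(\delta,H^{-\nu})\le\tau^{1/2}/\Lambda,\qquad H^{-1}\le\tau/\Lambda^2.\tag{4.1}$$

Choose a subset of $\mathcal K_H$ whose multiples $H^{2m}k'$ form a sup-norm $\delta$-net of $H^{2m}\mathcal K_H$. Its log-cardinality can be taken to be at most $C\delta^{-1/\alpha}\le CH^\psi$ (Kolmogorov and Tikhomirov 1959). For $k'$ in this subset and $v\in\mathcal W_H$, define

$$A_{k',v}=I-Q_J(I-S'v)Q'.\tag{4.2}$$

Fix $k\in\mathcal K_H$ and a nearest net point $k'=k(1+w)$. Then $w$ satisfies the conditions of Lemma 6, and in particular $[w]_H\le C\delta$. By interpolation, $\|w\|_{C^m}\le C\delta^{1-m/\alpha}$. So for $H\ge H_0(\Lambda)$ we have $\|w\|_{C^m}\le1/\Lambda$, $\tau\le1$ and $1\le J\le H$. Since $\|\phi\|_J\le\tau^{-1/2}\|\phi\|_H$, we also have

$$|x|_H\le\tau^{-1/2}|x|_J.\tag{4.3}$$

Transposing the first identity of (2.7), we find

$$Q'-Q=(S'w+Z)Q,\qquad Z=(\iota\Psi_wG')^{T}.\tag{4.4}$$

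All the derivatives of $w$ are contained in $Z$. The next lemma shows that their effect is small compared with the gain $|r|_J^2$ that $Q_J$ provides in (2.3).

**Lemma 7** *For $H\ge H_0(\Lambda)$ and all $r$, we have $|Zr|\le C\Lambda^{-1}|r|_J$ and $|\langle r,Zr\rangle|\le C\Lambda^{-1}|r|_J^2$.*

### 4.2. Proof of Theorem 1(a).

Let $v$ be the random element of Lemma 6, let $E_v$ denote expectation over it, and put $A=A_{k',v}$. For any matrix $A$,

$$\mathcal R(Ay,g)=E|y-Ay|^2+2\operatorname{tr}A-n.\tag{4.5}$$

We therefore compare the residuals and the traces of $A$ and $S$.

*Residuals.* Fix $y$, and put $r=Qy$ and $e=S'wr+Zr$. By (4.4), $y-Ay=Q_Jx$, where

$$x=r+S'(w-v)r+Zr-S've.$$

From (2.4), (4.1), (4.3) and Lemma 7,

$$|e|+|x-r|\le C\Lambda^{-1}|r|_J.$$

The same bounds, together with $\alpha>1$, give

$$E_v\langle r,x-r\rangle\le CH^{-\alpha}|r|_H^2+|\langle r,Zr\rangle|+C\delta|r|_H|e|\le C\Lambda^{-1}|r|_J^2.$$

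Also $|x|_J\ge(1-C/\Lambda)|r|_J$. Hence, by (2.3), for $\Lambda$ sufficiently large,

$$E_v|y-Ay|^2\le|r|^2+\{C/\Lambda-(1-C/\Lambda)^2\}|r|_J^2\le|y-Sy|^2.$$

We now fix such a $\Lambda$.

*Traces.* By (4.2) and (4.4),

$$\operatorname{tr}(A-S)=-\operatorname{tr}S'(w-v)Q-\operatorname{tr}ZQ+\operatorname{tr}S'v(Q'-Q)+\operatorname{tr}(I-S'v)Q'S_J.$$

The mean of the first term is $O(H^{1-\alpha})$. By Lemma 2(c), the second term is $O(1)$ and the third is $O(\delta^2H)$.

For the fourth term, (2.7) gives $S_JQ'=Q_J\iota T_uG'$ with $u=J^{2m}k'$, and $\|u\|_{C^m}\le C\tau$. When $W_2^m$ carries the norm $\|\cdot\|_{k'}$, both $\iota$ and $G'$ have squared Hilbert–Schmidt norm $\operatorname{tr}S'\le CH$. So $\|S_JQ'\|_{\rm tr}\le C\tau H$. Altogether,

$$E_v\operatorname{tr}A\le\operatorname{tr}S+CH^\psi.$$

*Aggregation.* By (4.5), for every $g$ and every $k\in\mathcal K_H$ with $H\ge H_0$, one of the matrices (4.2) has risk at most $\mathcal R(k,g)+CH^\psi$. For $H<H_0$, Proposition 1 shows that the single matrix $S_N$ with $N=2C_1H_0$ has risk at most $\mathcal R(k,g)+C$.

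All these matrices have bounded operator norms, and at most $\exp(CH^\psi)$ of them belong to level $H$. Apply Lemma 5 to their union, with $x_i$ a sufficiently large multiple of $H^\psi$ at level $H$ and $x_i=1$ for $S_N$. We obtain

$$\mathcal R(\tilde g,g)\le\mathcal R(k,g)+Ch^\psi\quad\text{for all }g\text{ and all }k\in\mathcal K.$$

Since $h\le C\mathcal R(k,g)$, this proves Theorem 1(a). □

## 5. Lower bounds.

In this Section we prove Theorem 1(b). Put $h=D/C_3$ for a sufficiently large constant $C_3$. Fix a function $b\in C^\infty$ with support in $(0,1)$, such that $0\le b\le1$ and $b=1$ on $[1/4,3/4]$. Fix $f_0$ with $Lf_0=b$.

The letter $\kappa$ denotes a small positive constant. Since $B>1$, all the shapes constructed below are admissible when $\kappa$ is small enough.

### 5.1. The case $\alpha<m$.

Let $N=\lfloor h^\psi\rfloor$, and define $M>0$ by $nM^2=h^{4m+1}$. Consider the functions

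$$\phi_l(t)=\kappa N^{-m-\alpha}b(Nt-l),$$

for those integers $l$ for which the support lies in $[1/4,3/4]$. For signs $\theta_l=\pm1$, put

$$f=M\Big(f_0+\sum\theta_l\phi_l\Big),\qquad k=h^{-2m}\Big(1+\sum\theta_lL\phi_l\Big)^{-1}.$$

Then $k\in\mathcal K$ and $kLf=Mh^{-2m}b$. By (2.1),

$$\langle Q_k\iota f,x\rangle=nMh^{-2m}\int(L^*b)\,G_kx\le C\sqrt h\,|x|.$$

Hence $\mathcal R^*(\iota f)\le Ch\le D$ for every choice of signs.

The vectors $M\iota\phi_l$ are orthogonal. Since $Nd_n$ is small, (A.1) in the Appendix shows that their squared norms are of order $nM^2N^{-2m-2\alpha-1}\asymp1$. Under independent uniform signs, each of these directions therefore contributes at least a constant to the Bayes risk. The maximal risk of any estimator is thus at least $cN$. As $\psi>1$ and $D$ is large, Theorem 1(b) follows. □

### 5.2. Reduction to the Bayesian model.

For $\alpha\ge m$ we use a prior under which the spline with constant $k=h^{-2m}$ is essentially a Bayes estimator (Wahba 1978). We then show that the oracle does better than the Bayes risk.

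By (2.5), for any $k'$ the restriction of $Q'$ to $\mathcal E$ is $(I+K')^{-1}$, where

$$\langle x,K'x'\rangle=\int\frac{U_xU_{x'}}{nk'}.$$

Let $x_i$ be orthonormal eigenvectors of the operator $K$ corresponding to $k$. Its eigenvalues satisfy $0<\mu_i\le Ch^{2m}$. The eigenvalues of $S$ on $\mathcal E$ are $s_i=\mu_i/(1+\mu_i)$, and the functions $e_i=U_{x_i}/\sqrt{nk\mu_i}$ are orthonormal in $L_2$.

With independent standard normal $z_i$, consider the prior

$$g=g_0+\xi,\qquad\xi=\sum_i\sqrt{\mu_i}\,z_ix_i,$$

where $g_0$ is a fixed vector with $|Qg_0|^2\le Ch$. Its Bayes risk is $\sum s_i=\operatorname{tr}S-m$, while $E\mathcal R(k,\xi)=\operatorname{tr}S$. It suffices to find $g_0$ for which

$$E\mathcal R^*(g_0+\xi)\le\operatorname{tr}S-ch^\psi.\tag{5.1}$$

To see this, let $\Omega=\{\xi\in\mathcal E:|Q\xi|^2\le C_4h\}$. Since $|Q\xi|^2=\sum s_i(1-s_i)z_i^2$, we have $P(\Omega^c)\le e^{-h}$ for large $C_4$. On $\Omega$ we have $\mathcal R^*(g)\le\mathcal R(k,g)\le D$.

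Projecting an estimator on the convex set $g_0+\Omega$ does not increase its loss on that set. The diameter of $\Omega$ and $E|\xi|^4$ are bounded by powers of $h$, so after this projection $\Omega^c$ contributes at most 1 to the average risk. Consequently, (5.1) implies

$$E\big[\{\mathcal R(\tilde g,g)-\mathcal R^*(g)\}1_\Omega\big]\ge ch^\psi-m-1,$$

which gives Theorem 1(b).

We need two ingredients to prove (5.1). The first is an expansion of the risk. Let $k'=k/(1+v)$ with $\|v\|_\infty\le1/2$, and put $V_{ij}=\int ve_ie_j$. In the basis $x_i$ we have $K'=K^{1/2}(I+V)K^{1/2}$, and the operator norm of $V$ is at most $\|v\|_\infty$. With $P=(QS)^{1/2}$, it follows that on $\mathcal E$

$$Q'=Q^{1/2}(I+S^{1/2}VS^{1/2})^{-1}Q^{1/2}=Q-PVP+PV_2P,\tag{5.2}$$

where $V_2$ has operator norm at most $2\|v\|_\infty^2$. Here $P\xi=\sum s_iz_ix_i$, so $E|P\xi|^2\le Ch$. Substituting (5.2) in the risk gives

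$$\big|\mathcal R(k',\xi)-\mathcal R(k,\xi)-X(v)\big|\le C\|v\|_\infty^2(h+|P\xi|^2),\tag{5.3}$$

where

$$X(v)=-\sum_{i,j}s_is_j(2-s_i-s_j)V_{ij}(z_iz_j-\delta_{ij}),\qquad|X(v)|\le C\|v\|_\infty(h+|P\xi|^2).$$

These inequalities hold for every $\xi$, so $v$ is allowed to depend on $\xi$.

The second ingredient concerns the Gaussian process

$$\zeta=\sqrt{nk}\,LGQ\xi=\sum_is_i(1-s_i)z_ie_i,$$

where the second equality follows from (2.5).

**Lemma 8** *For an interval $I\subset[0,1]$ of length $1/h$, let $b_I$ be $b$ rescaled to $I$ and normalized so that $\|b_I\|=1$. For large $h$, $E(\int b_I\zeta)^2\ge c$.*

### 5.3. The case $m\le\alpha\le\alpha_m$.

Take $g_0=ah^{2m}n^{-1/2}\iota f_0$ with $0<a\le\sqrt h$. Let $k'=k(1+w)$, where

$$w(t)=\kappa h^{-\alpha}\sum_l\theta_lb(ht-l),\qquad\theta_l=-\operatorname{sign}\int b(ht-l)\zeta(t)dt.$$

The sum is over the bumps supported in $[1/4,3/4]$. Then $k'\in\mathcal K$. By Lemma 8 each of the integrals has mean absolute value at least $ch^{-1/2}$, and so

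$$E\int w\zeta\le-ch^{1/2-\alpha}.$$

Since $(1+w)b=b+w$, equation (2.1) gives

$$\langle Q'g_0,x\rangle=a\sqrt n\int(b+w)\,LG'x=a\sqrt n\int L^*(b+w)\,G'x.\tag{5.4}$$

As $\alpha\ge m$, the function $L^*(b+w)$ is bounded by a constant. Hence $|Q'g_0|\le Ca$, and likewise $|Qg_0|\le Ca$.

The identity $(G'x-Gx,\phi)_{k'}=-n\int kw\,LGx\,L\phi$ and (5.2) show that

$$\|G'Q'\xi-GQ\xi\|_k\le Ch^{-\alpha}(|Q\xi|+|P\xi|).$$

Take $x=Q'\xi$ in (5.4) and replace $G'Q'\xi$ by $GQ\xi$. The expected error is at most $Cah^{1/2-\alpha}\le C$. Since $E\int b\zeta=0$, we get

$$E\langle Q'g_0,Q'\xi\rangle\le ah^mE\int w\zeta+C\le-cah^{1/2-\beta}+C.$$

By (5.3) and the bound on $X$, we have $E\mathcal R(k',\xi)\le\operatorname{tr}S+Ch^{1-\alpha}$. Therefore

$$E\mathcal R^*(g)\le E\mathcal R(k',g)\le\operatorname{tr}S+C+Ca^2-cah^{1/2-\beta}.$$

Choosing $a$ to be a small multiple of $h^{1/2-\beta}$ gives (5.1) with $\psi=1-2\beta$. □

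### 5.4. The case $\alpha\ge\alpha_m$.

Take $g_0=0$, $N=\lfloor h^{1/(2\alpha+1)}\rfloor$ and $\delta=\kappa N^{-\alpha}$. Put $v_l(t)=\delta b(Nt-l)$ for $0\le l<N$.

Let $\Phi(t,s)$ be the covariance function of $\zeta$. Since $2-s_i-s_j\ge(1-s_i)(1-s_j)$,

$$EX(v_l)^2=2\sum_{i,j}s_i^2s_j^2(2-s_i-s_j)^2V_{ij}^2\ge2\iint v_l(t)v_l(s)\Phi(t,s)^2dt\,ds.$$

The function $v_l$ is nonnegative, and it equals $\delta$ on at least $ch/N$ disjoint intervals $I$ of length $1/h$. For each of them, the Cauchy–Schwarz inequality and Lemma 8 give

$$\iint_{I\times I}\Phi^2\ge\Big(\iint b_I(t)b_I(s)\Phi(t,s)\,dt\,ds\Big)^2\ge c.$$

So $EX(v_l)^2\ge c\delta^2h/N$. A centred Gaussian quadratic form satisfies $EX^4\le15(EX^2)^2$, and Hölder's inequality then yields $E|X(v_l)|\ge c\delta\sqrt{h/N}$.

Let $v=-\sum_l\operatorname{sign}\{X(v_l)\}\,v_l$. Then $k/(1+v)\in\mathcal K$. As $X$ is linear in $v$, (5.3) gives

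$$E\mathcal R^*(\xi)\le\operatorname{tr}S-c\delta\sqrt{hN}+C\delta^2h\le\operatorname{tr}S-(c\kappa-C\kappa^2)N,$$

with $c$ and $C$ independent of $\kappa$. For small $\kappa$ this is (5.1) with $\psi=1/(2\alpha+1)$. The proof of Theorem 1 is complete. □

## APPENDIX.

### 1. Proofs of the lemmas from Section 2.

*Proof of Lemma 1.* The second equivalence is the interpolation inequality for Sobolev norms. Integration by parts gives

$$\Big|\int u\,d(F_n-F)\Big|\le d_n\int|u'|.\tag{A.1}$$

With $u=\phi^2$, this yields

$$\Big|n^{-1}|\iota\phi|^2-\int\phi^2p\Big|\le Hd_n\big(\|\phi\|^2+H^{-2}\|\phi'\|^2\big),$$

and the first equivalence follows because $Hd_n$ is small.

The $i$th diagonal entry of $S_k$ is $\sup_\phi\phi(t_i)^2/\|\phi\|_k^2$. It is at most $CH/n$, since $\|\phi\|_\infty^2\le C(H\|\phi\|^2+H^{-1}\|\phi'\|^2)$. Thus $\operatorname{tr}S_k\le CH$.

On the span of $\lfloor H\rfloor$ disjoint smooth bumps of width $1/H$, we have $|\iota\phi|^2\ge c\|\phi\|_k^2$. So $S_k$ has at least $\lfloor H\rfloor$ eigenvalues not smaller than $c$, and $\operatorname{tr}S_k\ge\operatorname{tr}S_k^2\ge cH$. □

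*Proof of Lemma 2.* (a) Integrate $\int_0^t\Gamma(t,s)w(s)L\phi(s)ds$ by parts. At $s=t$, the derivative $\partial_s^j\Gamma$ vanishes for $j<m-1$ and equals $(-1)^{m-1}$ for $j=m-1$. So the boundary term at $s=t$ is $w(t)\phi(t)$. The boundary terms at $s=0$ belong to $\ker L$ as functions of $t$. Hence $LT_w\phi=wL\phi$.

The kernel of $\Psi_w$ is bounded by $C\|w\|_{C^m}$. The expression $L\Psi_w\phi=wL\phi-L(w\phi)$ contains only derivatives of $\phi$ of order below $m$. The three bounds now follow from Lemma 1.

(b) We have $(Gx,G'x')_{k'}=\langle Sx,x'\rangle$ and $(Gx,G'x')_k=\langle x,S'x'\rangle$. Subtracting gives (2.6). By (a) and (2.1), the right side of (2.6) equals $\langle Qx,\iota T_wG'x'\rangle$, which is the first identity of (2.7). As $T_1$ is the identity operator, adding $QS'$ to both sides gives the second.

(c) The operators $\iota$, $G$ and $G'$ have squared Hilbert–Schmidt norms of order $H$ with respect to $\|\cdot\|_H$. So (2.6) gives the first bound. For the second, (2.2) gives $Q\iota\Psi_w\phi=\iota\chi$, where $\chi=\Psi_w\phi-G\iota\Psi_w\phi$ and

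$$\|\chi\|_k^2\le n\int k(L\Psi_w\phi)^2\le CH^{-2}\|w\|_{C^m}^2\|\phi\|_H^2.$$

Thus $Q\iota\Psi_wG'$ is the product of $\iota$, an operator of norm at most $C\|w\|_{C^m}/H$, and $G'$. □

### 2. Proofs of the lemmas from Section 3.

We use a standard Gaussian inequality. Let $X=\langle x,\varepsilon\rangle+\langle\varepsilon,A\varepsilon\rangle-\operatorname{tr}A$, where $A$ has bounded operator norm, and let $s^2=|x|^2+\operatorname{tr}A^TA$. Then

$$\log Ee^{tX}\le Ct^2s^2\ \ (|t|\le c),\qquad P\{|X|>C(s\sqrt u+u)\}\le2e^{-u}.\tag{A.2}$$

*Proof of Lemma 3.* Fix a dyadic $H$ and $t\ge1$. By (A.2), $|\varepsilon|_H^2\le CtH$ outside an event of probability at most $2e^{-tH}$.

Take a sup-norm net of $H^{2m}\mathcal K_H$ of radius $H^{-\gamma}$. Since $\gamma\le\alpha/(2\alpha+1)$, its log-cardinality is at most $CH^{1-2\gamma}$. By (A.2), the two centred quadratic forms are at most $CtH^{1-\gamma}$ in absolute value at all net points, outside an event of probability at most $C\exp(-tH^{1-2\gamma})$.

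Between $k$ and a nearest net point $k'$, equation (2.6) and Lemma 2(c) give

$$|\langle x,(S-S')x'\rangle|\le CH^{-\gamma}|x|_H|x'|_H,\qquad\|S-S'\|_{\rm tr}\le CH^{1-\gamma}.$$

So each centred form changes by at most $CH^{-\gamma}(|\varepsilon|_H^2+H)\le CtH^{1-\gamma}$.

Now let $\alpha>m$. For $k$ and $k'=k(1+w)$ in $\mathcal K_H$, equation (2.7) gives

$$|\langle(Q'-Q)g,x\rangle|\le C\|w\|_{C^m}|Qg|\,|x|_H.\tag{A.3}$$

Hence all the risks $\mathcal R(k)$, $k\in\mathcal K_H$, are of the same order as their supremum $D_H$, and $D_H\ge cH$.

Take a net of $H^{2m}\mathcal K_H$ of radius $D_H^{-\gamma}$ in the $C^m$-norm. Its log-cardinality is at most $CD_H^{\gamma/\beta}=CD_H^{1-2\gamma}$. The two linear forms have variance at most $D_H$. So they are at most $CtD_H^{1-\gamma}$ in absolute value at all net points, outside an event of probability at most $C\exp(-tD_H^{1-2\gamma})$. By (A.3) and (2.6), passing to a nearest net point changes them by at most $CD_H^{1/2-\gamma}|\varepsilon|_H\le CtD_H^{1-\gamma}$.

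Since $\gamma<1/2$, the exceptional probabilities sum over $H$ to at most $Ce^{-ct}$. □

*Proof of Lemma 4.* For $N\ge n$ take $\mathcal V_N=\mathbb R^n$. Otherwise, divide $[0,1]$ into at most $2N$ intervals $I$, each of length at most $1/N$ and containing $n_I\le2n/N$ design points. Let $\mathcal V_N$ consist of the value vectors of the functions $\tilde\phi$ such that $L\tilde\phi$ is a polynomial of degree below $2m$ on each $I$. No continuity between intervals is required.

Put $\phi=G_kx$ and $r=Q_kx$, so that $L\phi=h^{2m}U_r/(nk_0)$. On $I$, the function $1/k_0$ is within $CN^{-\alpha}$ of a bounded polynomial $\pi_1$ of degree below $m$.

The terms of $U_r$ coming from points to the right of $I$ have total $C^m(I)$-norm at most $C\sqrt n|r|$. Those coming from points of $I$ are bounded in total by $CN^{1-m}\sqrt{n_I}\,|r_I|$, where $r_I$ is the corresponding subvector. So some polynomial $\pi_2$ of degree below $m$ satisfies

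$$\sup_I|U_r-\pi_2|\le CN^{-m}\big(\sqrt n\,|r|+N\sqrt{n_I}\,|r_I|\big).$$

On $I$, let $\tilde\phi$ solve $L\tilde\phi=h^{2m}\pi_1\pi_2/n$ with the same initial values as $\phi$. Since $|\Gamma(t,s)|\le C|t-s|^{m-1}$,

$$\sup_I|\phi-\tilde\phi|\le CN^{1/2-m-\alpha}\|L\phi\|_{L_2(I)}+Cn^{-1}(h/N)^{2m}\big(\sqrt n\,|r|+N\sqrt{n_I}\,|r_I|\big).$$

Squaring, multiplying by $n_I$ and summing over $I$ proves the lemma. □

### 3. Proofs of the lemmas from Sections 4 and 5.

*Proof of Lemma 5.* For $\theta$ in the simplex write $A_\theta=\sum\theta_iA_i$. Let $\tilde g=A_{\hat\theta}y$, where $\hat\theta$ minimizes

$$\tfrac12|y-A_\theta y|^2+\sum_i\theta_i\big\{\tfrac12|y-A_iy|^2+2\operatorname{tr}A_i+Kx_i\big\}.$$

Fix $j$. By first-order optimality, the value of this quadratic function at the $j$th vertex exceeds its minimum by at least $\frac12|\tilde g-A_jy|^2$. For every vector $u$,

$$\sum_i\hat\theta_i|A_iy-u|^2=|\tilde g-u|^2+\sum_i\hat\theta_i|A_iy-\tilde g|^2.$$

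Using this with $u=g$ and with $u=A_jy$, we obtain

$$|\tilde g-g|^2\le|A_jy-g|^2+Kx_j+\max_i(X_i-Kx_i),$$

where

$$X_i=2\langle\varepsilon,B_iy\rangle-2\operatorname{tr}B_i-\tfrac12|B_iy|^2,\qquad B_i=A_i-A_j.$$

The mean of $X_i$ is $-\frac12(|B_ig|^2+\operatorname{tr}B_i^TB_i)$. Its centred part satisfies (A.2) with $s^2\le C|EX_i|$. So $Ee^{X_i/K}\le1$ for large $K$, and Jensen's inequality gives $E\max_i(X_i-Kx_i)\le K\log\sum_ie^{-x_i}\le0$. □

*Proof of Lemma 6.* Choose $j_0$ with $2^{j_0}\le\delta^{-1/\alpha}<2^{j_0+1}$. We use two standard facts about splines of a fixed degree greater than $\alpha$ with knot spacing $2^{-j}$ (Schumaker 1981). They approximate $w$ uniformly within $C2^{-j\alpha}$, and their B-spline coefficients are bounded by a constant times their sup-norm.

Taking differences of successive approximations, we write $w=\sum_{l\ge0}w_l$. Here $w_l$ has knot spacing $2^{-j_0-l}$ and B-spline coefficients bounded by $C\delta2^{-l\alpha}$. Since $\alpha>m$, the terms with $2^{j_0+l}>H$ have total $[\,\cdot\,]_H$-norm at most $CH^{-\alpha}$. We discard them.

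Fix $\lambda\in(1,\alpha)$. At each remaining level, divide the B-splines into groups of size $\lceil2^{\lambda l}\rceil$, the last group possibly being smaller. The coefficients in a group have $\ell_1$-norm at most $\delta_l=C\delta2^{-(\alpha-\lambda)l}$. Their contribution to $w_l$ is therefore a convex combination of single B-splines of the group, each multiplied by $\pm\delta_l$.

Let $\mathcal W_H$ consist of all sums containing one such term from every group at every retained level. The truncated series is the mean of a random element of $\mathcal W_H$. A bounded number of B-splines of each level overlap at any point, so every element satisfies $[v]_H\le C\sum_l\delta_l\le C\delta$. Finally,

$$\log\#\mathcal W_H\le C\sum_{l\le\log_2H}(l+1)\big(2^{j_0-(\lambda-1)l}+1\big)\le CH^{1/(2\alpha+1)}.\qquad\square$$

*Proof of Lemma 7.* Write $\Psi=\Psi_w$. Since $J^{-m}=\tau^{-1/2}H^{-m}$, Lemmas 1 and 2(a) give

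$$\|\Psi\phi\|_J\le C\sqrt n\,\|\Psi\phi\|+C\tau^{-1/2}H^{-1}\|\phi\|_H.\tag{A.4}$$

By (4.1) and $\|w\|_{C^m}\le1/\Lambda$, the right side is at most $C\Lambda^{-1}\|\phi\|_H$. As $|\langle Zr,x\rangle|\le|r|_J\|\Psi G'x\|_J$, the first assertion follows.

For the second assertion take $\phi=G'r$, so that $\|\phi\|_H\le C\tau^{-1/2}|r|_J$. The last term of (A.4) is then at most $C\Lambda^{-2}|r|_J$. It remains to prove that

$$\sqrt n\,\|\Psi\phi\|\le C\Lambda^{-1}|r|_J.\tag{A.5}$$

Let $\|u\|=1$. Then $\int u\Psi\phi=\int\chi\phi\,p$, where

$$\chi(s)=\frac1{p(s)}\int_s^1L_s^*\{w(s)\Gamma(t,s)\}\,u(t)\,dt.$$

The function $w^{(m)}$ is Hölder continuous of order $\nu$, and $\int_s^{s'}|u|\le|s-s'|^{1/2}$. Hence $\|\chi\|_{C^\nu}\le C$, and also $\|\chi\|_\infty\le C/\Lambda$. Mollifying at scale $1/H$ gives a smooth function $\chi_1$ with

$$\|\chi_1\|_\infty\le C/\Lambda,\qquad\|\chi-\chi_1\|_\infty\le CH^{-\nu},\qquad\|\chi_1^{(j)}\|_\infty\le CH^{j-\nu}\quad(1\le j\le m).$$

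Since $(\phi,\chi_1)_{k'}=\langle r,\iota\chi_1\rangle$,

$$n\int\chi\phi p=n\int(\chi-\chi_1)\phi p+n\int\chi_1\phi\,d(F-F_n)-n\int k'L\phi\,L\chi_1+\langle r,\iota\chi_1\rangle.$$

Each of the first three terms is at most $C\sqrt nH^{-\nu}\|\phi\|_H$ in absolute value. For the second term this uses (A.1) and the bound $Hd_n\le H^{-1/2}$, which holds because $H\le h_n$. The fourth term is at most

$$|r|_J\|\chi_1\|_J\le C\sqrt n\,|r|_J\big(\Lambda^{-1}+\tau^{-1/2}H^{-\nu}\big).$$

Now (A.5) follows from (4.1). □

*Proof of Lemma 8.* Put $b_i=\int b_Ie_i$, so that $\sum b_i^2\le1$. For $t\ge1$ let

$$q(t)=\sup_\phi\frac{(\int b_IL\phi)^2}{\|L\phi\|^2+t|\iota\phi|^2/(nk)}.$$

By (2.5), the minimum of $|\iota\phi|^2/(nk)$ over all $\phi$ with given $L\phi$ is $\sum\mu_i(\int e_iL\phi)^2$. Therefore

$$q(t)=1-\sum_ib_i^2\frac{t\mu_i}{1+t\mu_i},\qquad q(1)-q(t)\le t\sum_ib_i^2s_i(1-s_i).$$

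For large $h$ we have $\|L^*b_I\|\asymp h^m$, and the choice $\phi=L^*b_I$ shows that $q(1)\ge c$.

On the other hand, the numerator in $q(t)$ is at most $Ch^{2m}\|\phi\|^2$. For fixed $t$ and large $n$, Lemma 1 with $H=t^{1/(2m)}h$ shows that the denominator is at least $cth^{2m}\|\phi\|^2$. So $q(t)\le C/t$.

Taking $t$ to be a large constant gives $\sum b_i^2s_i(1-s_i)\ge c$. By the Cauchy–Schwarz inequality,

$$E\Big(\int b_I\zeta\Big)^2=\sum_ib_i^2s_i^2(1-s_i)^2\ge c.\qquad\square$$
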